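# The Cost of Inconsistent Conditionals: Limits of Krylov Acceleration in Conditional Harmonic Mixing

Claude

*Autonomous unpublished manuscript*

Conditional Harmonic Mixing (CHM) computes class posteriors on a graph by a Jacobi iteration, which converges even if the conditional probability matrices on the arcs are inconsistent. We ask how far this iteration can be accelerated when the arcs between unlabeled nodes run both ways. If the spectral radius is $1-1/\kappa$, consistent conditionals allow about $\sqrt\kappa$ iterations in place of $\kappa$. We construct graphs with $M$ classes and inconsistent conditionals on which every Krylov method, started from uniform posteriors, needs order $\kappa^{M/(M+1)}\log(1/\epsilon)$ iterations to reach accuracy $\epsilon$. This exponent is optimal for two classes, where it is $2/3$. It is optimal for every $M$ when the conditionals preserve a common family of positive marginals. For arbitrary conditionals we attain the exponent $M'/(M'+1)$, with $M'=\lceil 9M/8\rceil+10$, up to logarithmic factors. This last result comes from a bound of Dmitriev–Dynkin type on complex eigenvalues, which depends on the number of classes but not on the number of nodes.

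## 1.1 Introduction

In the CHM model of Burges and Platt [2006], every arc of a graph carries a conditional probability matrix, and every unlabeled node averages the predictions of its neighbours. Their main theorem says that the resulting equations have a unique solution, to which Jacobi iterates converge, provided every unlabeled node can be reached from a label. The matrices need not be the conditionals of any joint distribution, so they can be estimated separately from data.

We show that this freedom has a computational cost, which is governed by the number of classes.

### 1.1.1 Accelerating CHM: Motivation

If the Jacobi matrix has spectral radius $1-1/\kappa$, plain iteration can take order $\kappa$ steps to halve the error. For harmonic label propagation on an undirected graph (Zhu et al. [2003]), suitable linear combinations of the iterates reduce this to order $\sqrt\kappa$. The same holds for CHM if the arcs run both ways and the conditionals come from a joint distribution with positive marginals.

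Suppose we keep the two-way arcs and give up consistency. The table shows the worst-case number of iterations for methods that combine Jacobi iterates, known as Krylov methods. We call the conditionals *balanced* if they map a family of positive marginals to one another, as doubly stochastic matrices do. Logarithmic factors in the accuracy, in $\kappa$ and in the smallest marginal are omitted here and given in the theorems.

| Conditionals | Lower bound | Upper bound |
|---|---|---|
| Two classes, arbitrary | $\kappa^{2/3}$ | $\kappa^{2/3}$ |
| $M$ classes, balanced | $\kappa^{M/(M+1)}$ | $\kappa^{M/(M+1)}$ |
| $M$ classes, arbitrary | $\kappa^{M/(M+1)}$ | $\kappa^{M'/(M'+1)}$, $M'=\lceil 9M/8\rceil+10$ |

Thus the square root speedup is already lost with two classes. A polynomial speedup survives for every fixed number of classes, whatever the conditionals. Once $M\ge\log\kappa$, no Krylov method improves on plain Jacobi iteration by more than a constant factor in the worst case.

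### 1.1.2 Related Work

Square root acceleration for symmetric systems is classical (Golub and Varga [1961]). Goyal and Grand-Clément [2019] obtain it for reversible Markov chains, and show that first order methods cannot accelerate value iteration in general. Akian et al. [2020] characterize the complex spectra on which particular momentum schemes accelerate.

The link between convergence rates and the conformal map of a spectral region is also classical (Eiermann et al. [1985], Driscoll et al. [1998]). We use it in both directions, through Faber polynomials and through an argument of Bernstein–Walsh type. Our contribution is to locate the spectra that CHM can produce, to control its non-normality, and to realize the extreme spectra by graphs of polynomial size.

Dmitriev and Dynkin [1946] used invariant polygons to show that the eigenvalues of an $n\times n$ stochastic matrix, $n\ge3$, satisfy $\operatorname{Re}\lambda+\tan(\pi/n)|\operatorname{Im}\lambda|\le1$. Kellogg and Stephens [1978] replaced $n$ by the length of the longest cycle. Kolchinsky et al. [2026] give refinements in terms of cycle affinities and winding numbers. In CHM the relevant cycles run through (node, class) pairs, and they can be arbitrarily long and completely irreversible even when $M$ is fixed. Bounds in terms of cycle length or affinity therefore give no uniform wedge.

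For balanced conditionals we decompose a flow into short cycles, a device familiar from centered Markov chains (Mathieu [2006]). For arbitrary conditionals that argument is unavailable. We instead place a Dmitriev–Dynkin polygon at every node and apply a version of the rising sun construction of Riesz [1932] to its support function. We know of no earlier version of the resulting bound.

## 1.2 Conditional Harmonic Mixing on Two-Way Graphs

Each node has at most $M$ classes, where $M\ge2$. An arc from $j$ to $i$ carries a column stochastic matrix $P_{ij}$, and a labeled node $j$ carries a stochastic vector $Q_j$. Graphs have no self-arcs or repeated arcs, and are label-connected: every unlabeled node can be reached from a labeled one.

A graph is *two-way* if the reverse of every arc between unlabeled nodes is also present. We then write $i\sim j$ and call the pair of arcs an edge. No relation between $P_{ij}$ and $P_{ji}$ is assumed. All graphs below are two-way, and sums over nodes run over unlabeled nodes unless stated otherwise.

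Let $d_i$ count all arcs entering $i$. The CHM equations are $x=Nx+b$, where

$$(Nx)_i=\frac1{d_i}\sum_{j\sim i}P_{ij}x_j,\qquad b_i=\frac1{d_i}\sum_{\text{labeled }j\to i}P_{ij}Q_j. \tag{1.1}$$

By Theorem 2 of Burges and Platt [2006], the spectral radius $\rho(N)$ is less than one, and the unique solution $x^*$ consists of stochastic vectors. Throughout, $\kappa\ge2$ and

$$\rho(N)\le\rho\doteq1-\frac1\kappa,\qquad \alpha\doteq\frac M{M+1}.$$

We measure errors in the norm

$$\|x\|^2\doteq\frac{\sum_i d_i\|x_i\|_1^2}{\sum_i d_i}.$$

**Observation:** We have $\|N\|\le\rho$, and for all real numbers $u_i$,

$$\sum_i\sum_{j\sim i}u_iu_j\le\rho\sum_i d_iu_i^2. \tag{1.2}$$

To see this, put $(Wu)_i=d_i^{-1}\sum_{j\sim i}u_j$. Summing the entries at each node is a surjective linear map that intertwines $N$ with $W$, so every eigenvalue of $W$ is an eigenvalue of $N$. Since $W$ is self-adjoint for the weights $d_i$, its norm is at most $\rho$. This gives Eq. (1.2). The first claim follows because $\|(Nx)_i\|_1\le(Wu)_i$ when $u_j=\|x_j\|_1$.

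### 1.2.1 Accelerated Update Rules

Let $x^{(0)}$ be uniform at every node, and let $r=Nx^{(0)}+b-x^{(0)}$. A *Krylov iterate* at step $t$ is any vector

$$x^{(t)}=x^{(0)}+q(N)r,$$

where $q$ is a real polynomial of degree less than $t$ (and $q=0$ if $t=0$). Equivalently,

$$x^*-x^{(t)}=p(N)\,(x^*-x^{(0)}),\qquad p(z)=1-(1-z)q(z). \tag{1.3}$$

Here $p$ can be any real polynomial of degree at most $t$ with $p(1)=1$. Note that $\|x^*-x^{(0)}\|\le2$.

The definition covers Jacobi iteration, momentum, Chebyshev iteration, Anderson acceleration and GMRES. In our lower bound, $q$ may depend on the entire problem. In our upper bounds it depends only on $M$, $\kappa$ and $t$.

## 1.3 A Lower Bound for CHM Models

### 1.3.1 A Simple Model

Take the three-node graph of Burges and Platt, in which two unlabeled nodes share an edge and each receives an arc from one labeled node. Use two classes, and set

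$$P_{12}=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad P_{21}=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

One arc says that the nodes agree, and the other says that they disagree. On the differences $u_i=x_{i1}-x_{i2}$, the matrix $N$ acts by $(u_1,u_2)\mapsto\frac12(u_2,-u_1)$. Its eigenvalues there are $\pm\mathrm i/2$, where $\mathrm i=\sqrt{-1}$.

With $M$ classes and a cyclic shift for $P_{21}$, the matrix $2N$ is a single cycle through all $2M$ (node, class) pairs. Its eigenvalues are the powers of

$$\omega\doteq e^{\mathrm i\pi/M}.$$

Let $\Pi_M$ be the regular $2M$-gon with these vertices. By mixing edges of two kinds we will place eigenvalues all along the boundary of $\rho\Pi_M$. The angle outside this polygon at the vertex $\rho$ is $\pi/\alpha$, and this is the source of our exponent.

### 1.3.2 The Rate Attached to a Polygon

Let $\Psi$ map $\{|w|>1\}$ conformally onto the complement of $\rho\Pi_M$, with $\Psi(\infty)=\infty$ and $\Psi(1)=\rho$. The exterior Schwarz–Christoffel formula (Driscoll and Trefethen [2002]) gives

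$$\Psi'(w)=\rho C\,(1-w^{-2M})^{1/M}, \tag{1.4}$$

where $C$ is the logarithmic capacity of $\Pi_M$. Since $\Pi_M$ contains $[-1,1]$ and lies in the unit disc, $\frac12\le C\le1$. Define $R=R(M,\kappa)>1$ by $\Psi(R)=1$.

**Lemma 1:** $\frac14\kappa^{-\alpha}\le\log R\le4\kappa^{-\alpha}$.

**Proof:** Put $\xi=\log R$. Integrating Eq. (1.4) from $1$ to $R$ gives

$$\frac1{\kappa-1}=C\int_0^\xi(2\sinh Mu)^{1/M}\,du.$$

The integrand lies between $(2Mu)^{1/M}$ and $e^u(2Mu)^{1/M}$. Also $1+1/M\le(2M)^{1/M}\le2$. Hence

$$\tfrac12\,\xi^{1/\alpha}\le\frac1{\kappa-1}\le2e^\xi\,\xi^{1/\alpha}.$$

The left inequality gives $\xi\le(4/\kappa)^\alpha$. The right one shows that either $\xi\ge\log2$ or $\xi\ge(4\kappa)^{-\alpha}$. ■

### 1.3.3 A General Construction

**Theorem 1:** Let $M\ge2$, $\kappa\ge2$ and $T\ge1$ be integers. There is a two-way CHM graph with $M$ classes per node, hard labels and $\rho(N)=1-1/\kappa$, on which every Krylov iterate satisfies

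$$\|x^{(t)}-x^*\|\ \ge\ \tfrac1{10}R^{-t}\ \ge\ \tfrac1{10}\exp\!\big(-4t/\kappa^{M/(M+1)}\big),\qquad 0\le t\le T.$$

The number of nodes is polynomial in $M$, $\kappa$ and $T$. Every arc between unlabeled nodes carries a power of the cyclic shift matrix.

The longer proofs are arranged in numbered steps, after Lamport [1995].

**Proof:** Let $\Gamma$ be the boundary of $\rho\Pi_M$. Let $\eta$ be the distribution of $\Psi(e^{\mathrm i\theta})$ when $\theta$ has the Poisson density $(R^2-1)/(2\pi|R-e^{\mathrm i\theta}|^2)$. For $p$ and $q$ as in Eq. (1.3), with $t\le T$, put

$$\varphi(z)=\frac1{1-z}-q(z)=\frac{p(z)}{1-z},\qquad J=\int_\Gamma|\varphi|^2\,d\eta.$$

**1.** $\sqrt J\ge\kappa R^{-t}/4$.

1.1 **Proof:** The function

$$F(w)=\varphi(\Psi(w))\,w^{1-t}\,\frac{w-R}{Rw-1}$$

is analytic for $|w|>1$, including at $R$ and at infinity. It is continuous up to the unit circle, where $|F|=|\varphi\circ\Psi|$. The Poisson formula and the Cauchy–Schwarz inequality give

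$$\sqrt J\ge|F(R)|=\frac{R^{1-t}}{(R^2-1)\Psi'(R)}.$$

1.2 By Eq. (1.4), $\Psi'$ is concave on $[1,R]$ and vanishes at $1$. Therefore $\frac12(R-1)\Psi'(R)\le\Psi(R)-\Psi(1)=1/\kappa$. The claim follows since $R+1\le2R$.

**2.** There is a multiple $L$ of $\kappa-1$, polynomially bounded in $M,\kappa,T$, and there are points $\lambda_1,\dots,\lambda_L$ of the form

$$\lambda=\rho\Big[\Big(1-\frac\ell L\Big)\omega^k+\frac\ell L\,\omega^{k+1}\Big],\qquad k,\ell\in\mathbb Z,\quad 0\le\ell\le L, \tag{1.5}$$

such that $\frac1L\sum_n|\varphi(\lambda_n)|^2\ge\frac23J$ for all the above $\varphi$ simultaneously.

2.1 **Proof:** Let $B=\max_\Gamma|\varphi|$ and $\Lambda=5\kappa MT^2$. On $\Gamma$ we have $1/\kappa\le|1-z|\le2$, and each side has length at least $1/M$. Markov's inequality for polynomials, applied on each side, gives $|p'|\le4MT^2B$. Thus $|\varphi'|=|p'+\varphi|/|1-z|\le\Lambda B$ on $\Gamma$.

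2.2 Lemma 1 gives $R-1\ge1/(4\kappa)$, so the Poisson density is at least $1/(18\pi\kappa)$. Since $|\Psi'|\le2$, a piece of $\Gamma$ of length $s$ has $\eta$-measure at least $s/(120\kappa)$. By 2.1, $|\varphi|\ge B/2$ on a piece of length $1/(2\Lambda)$. Hence $B^2\le960\kappa\Lambda J$.

2.3 Cut $\Gamma$ into $L$ consecutive pieces of equal $\eta$-measure and choose a point in each. Move each point along $\Gamma$, by at most $1/L$, to a point $\lambda_n$ of the form (1.5). The function $|\varphi|^2$ is $2\Lambda B^2$-Lipschitz along $\Gamma$, and $\Gamma$ has length at most $2\pi$. Therefore

$$\Big|\frac1L\sum_n|\varphi(\lambda_n)|^2-J\Big|\le\frac{2(2\pi+1)\Lambda B^2}L\le\frac{14400\,\kappa\Lambda^2}L\,J.$$

Take $L$ to be the least multiple of $\kappa-1$ exceeding $43200\,\kappa\Lambda^2$.

**3.** For each $\lambda$ of the form (1.5), there is a two-way graph with $4L$ unlabeled nodes, all of in-degree $L/\rho$, and a vector $v$ such that $Nv=\lambda v$ and $r=\operatorname{Re}v/(\kappa M)$.

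3.1 **Proof:** The unlabeled nodes are the triples $(\sigma,\delta,n)\in\{0,1\}^2\times\mathbb Z_L$. Call $\sigma$ the side and $\delta$ the parity. For $0\le s<L$, let $m=k+1$ if $s<\ell$, and $m=k$ otherwise. Join each $(0,\delta,n)$ to $(1,\ \delta+m\bmod2,\ n+s)$ by an edge of *twist* $m$. Every node then meets $\ell$ edges of twist $k+1$ and $L-\ell$ edges of twist $k$.

3.2 Index the classes by $a\in\mathbb Z_M$. On an edge of twist $m$, an arc from a node of parity $\delta'$ to a node of parity $\delta$ carries the matrix defined by

$$(Py)_a=y_{a+(\delta+m-\delta')/2}.$$

The shift is an integer for both directions of the edge. Put $(v_\delta)_a=\omega^{2a+\delta}$. Then $Pv_{\delta'}=\omega^mv_\delta$ in both directions.

3.3 Add $L/(\kappa-1)$ labeled nodes with any hard labels, each with an arc to every unlabeled node. Such an arc into a node of parity $\delta$ carries the matrix whose columns all equal $(\mathbf1+\operatorname{Re}v_\delta)/M$. This is a stochastic vector, since the entries of $v_\delta$ have modulus one and sum to zero. Every in-degree is now $L\kappa/(\kappa-1)=L/\rho$.

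3.4 Let $v$ equal $v_\delta$ at each node of parity $\delta$. By 3.1 and 3.2, $Nv=\lambda v$. The matrix $N/\rho$ is doubly stochastic, so $\rho(N)=\rho$ and $Nx^{(0)}=\rho x^{(0)}$. Finally $b=(\mathbf1+\operatorname{Re}v)/(\kappa M)$, which gives the stated $r$.

**4.** On the graph of step 3, $\|x^{(t)}-x^*\|\ge|\varphi(\lambda)|/(2\kappa)$.

4.1 **Proof:** Since $N$ and $q$ are real,

$$x^*-x^{(t)}=\varphi(N)r=\frac{\operatorname{Re}(\varphi(\lambda)v)}{\kappa M}.$$

Half the nodes have each parity. With $\theta=\arg\varphi(\lambda)$, the mean $L_1$ error over the nodes is therefore

$$\frac{|\varphi(\lambda)|}\kappa\cdot\frac1{2M}\sum_{n=0}^{2M-1}\Big|\cos\Big(\theta+\frac{\pi n}M\Big)\Big|.$$

The last average is at least the corresponding average of $\cos^2$, which is $\frac12$. The root mean square error is at least the mean error.

**5.** The disjoint union of the graphs for $\lambda_1,\dots,\lambda_L$ satisfies the theorem.

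5.1 **Proof:** All components have the same size and degrees. Steps 4, 2 and 1 give

$$\|x^{(t)}-x^*\|^2\ge\frac1{4\kappa^2}\cdot\frac23\cdot\frac{\kappa^2R^{-2t}}{16}=\frac{R^{-2t}}{96}.$$

Lemma 1 supplies the second inequality of the theorem. ■

Three consequences are worth recording.

1. For $\epsilon<\frac1{10}$, reaching error $\epsilon$ takes at least $\frac14\kappa^\alpha\log\frac1{10\epsilon}$ iterations in the worst case.

2. If $M\ge\log\kappa$, then $\kappa^\alpha\ge\kappa/e$. Plain Jacobi iteration has error at most $2\rho^t$, so for $\epsilon\le\frac1{100}$ it is then optimal among Krylov methods, up to an absolute constant factor.

3. Burges and Platt recommend Gauss–Seidel iteration. Our graph is bipartite on its unlabeled nodes, and the bound extends to the red–black order, which updates one side and then the other. Each side $\sigma$ then has its own polynomial $q_\sigma$, and an update replaces it by $1+zq_{1-\sigma}(z)$. After $t$ sweeps both degrees are less than $2t$, even with over-relaxation or affine combinations of earlier sweeps. Step 4 holds on each side separately, so the error is at least $R^{-2t}/10$ whenever $2t\le T$.

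## 1.4 Matching the Lower Bound

### 1.4.1 Choosing the Polynomials

The numerical range of an operator $A$ on a Hilbert space is the set of values $\langle Ax,x\rangle$ over unit vectors $x$. We use the following known facts, both of which are also proved in Beckermann and Crouzeix [2013].

**Theorem 2** (Kövari and Pommerenke [1967], Beckermann [2005])**:** Let $E\subset\mathbb C$ be compact and convex, with nonempty interior. Let $\Phi$ map its complement conformally onto $\{|w|>1\}$, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. For $t\ge1$, let $F_t$ be the polynomial part of $\Phi^t$ at infinity. Then $|F_t-\Phi^t|\le1$ outside $E$, and $\|F_t(A)\|\le2$ whenever the numerical range of $A$ lies in $E$.

Say that $p$ *damps $E$ to $\gamma$* if $p$ is a real polynomial, $p(1)=1$, and $\|p(A)\|\le\gamma$ for every $A$ with numerical range in $E$. Taking $A$ scalar shows that $|p|\le\gamma$ on $E$. We will need the convex region

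$$D_M\doteq\Big\{z:\ |z|\le1,\quad\operatorname{Re}z+\tan\Big(\frac\pi{2M}\Big)|\operatorname{Im}z|\le1\Big\}.$$

**Lemma 2:** For every $t\ge0$, some polynomial of degree at most $t$ damps $\rho\Pi_M$ to $3R^{-t}$. Another damps $\rho D_M$ to $3\exp(-t/(8\kappa^\alpha))$.

**Proof:** For $E=\rho\Pi_M$, take $p=1$ if $R^t<3$. Otherwise take $p=F_t/F_t(1)$, which is real by symmetry. Theorem 2 gives $F_t(1)\ge R^t-1\ge\frac23R^t$, and the first claim follows.

Next we show that $D_M\subset2\Pi_M-1$. Put $\beta=\pi/(2M)$. The larger set is defined by the inequalities

$$\operatorname{Re}(ze^{-\mathrm i\theta})\le2\cos\beta-\cos\theta,$$

where $\theta\in(-\pi,\pi)$ runs over the odd multiples of $\beta$. For $\theta=\pm\beta$ these are among the inequalities defining $D_M$. For every other $\theta$ the right side is at least one, because

$$2\cos\beta-\cos3\beta-1=(1-\cos\beta)(4\cos^2\beta+4\cos\beta-1)\ge0.$$

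Consequently the map $z\mapsto(z+\rho)/(1+\rho)$, which fixes $1$, sends $\rho D_M$ into $\big(1-\frac1{2\kappa-1}\big)\Pi_M$. Compose it with the polynomial from the first claim, with $2\kappa-1$ in place of $\kappa$, and apply Lemma 1. ■

### 1.4.2 Two Classes, and Balanced Conditionals

The conditionals are *balanced* if there are strictly positive stochastic vectors $\mu_i$ with $P_{ij}\mu_j=\mu_i$ whenever $i\sim j$. Let $\mu_{\min}$ be the smallest of their entries. Nothing is required of arcs leaving labeled nodes. The graphs of Theorem 1 are balanced, with $\mu_{\min}=1/M$.

**Theorem 3:** Consider a two-way CHM graph with $\rho(N)\le1-1/\kappa$, and any $t\ge0$.

(a) If every node has two classes, then whatever the conditionals, some Krylov iterate satisfies

$$\|x^{(t)}-x^*\|\le6\,R(2,\kappa)^{-t}\le6\exp\!\big(-t/(4\kappa^{2/3})\big).$$

(b) If every node has at most $M$ classes and the conditionals are balanced, some Krylov iterate satisfies

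$$\|x^{(t)}-x^*\|\le\frac6{\sqrt{\mu_{\min}}}\exp\!\big(-t/(8\kappa^{M/(M+1)})\big).$$

**Proof:** In each case we give node $i$ an inner product $\langle\cdot,\cdot\rangle_i$, with norm $|\cdot|$, and put $\langle x,y\rangle=\sum_id_i\langle x_i,y_i\rangle_i$. Then $\langle Nx,x\rangle$ is the sum over edges of

$$B_{ij}=\langle P_{ij}x_j,x_i\rangle_i+\langle P_{ji}x_i,x_j\rangle_j.$$

**1.** Suppose $E$ is convex, $0\in E$, and always $B_{ij}\in2|x_i||x_j|\,E$. Then the numerical range of $N$ lies in $\rho E$.

1.1 **Proof:** Sum over the edges and apply Eq. (1.2) with $u_i=|x_i|$.

**2.** Part (a) holds.

2.1 **Proof:** Work in the invariant subspace where $x_i=\frac12(u_i,-u_i)$, with $u_i\in\mathbb C$. It contains $x^*-x^{(0)}$. Take $|x_i|=|u_i|=\|x_i\|_1$. Each $P_{ij}$ acts as multiplication by a number $s_{ij}\in[-1,1]$. With $w=u_j\bar u_i$,

$$B_{ij}=(s_{ij}+s_{ji})\operatorname{Re}w+\mathrm i\,(s_{ij}-s_{ji})\operatorname{Im}w.$$

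2.2 Since $|s_{ij}+s_{ji}|+|s_{ij}-s_{ji}|\le2$, we have $|\operatorname{Re}B_{ij}|+|\operatorname{Im}B_{ij}|\le2|w|$. So step 1 applies with $E=\Pi_2$. Now use Lemma 2, Eq. (1.3) and Lemma 1.

**3.** Part (b) holds.

3.1 **Proof:** Take $\langle y,y'\rangle_i=\sum_ay_a\bar y'_a/\mu_{ia}$, and put $f_{ia}=x_{ia}/\mu_{ia}$. Fix an edge. Send flow $(P_{ij})_{aa'}\mu_{ja'}$ from the state $(j,a')$ to the state $(i,a)$, and likewise with $i$ and $j$ exchanged. Then $B_{ij}$ is the flow-weighted sum of $f_{\rm tail}\bar f_{\rm head}$.

3.2 By balance, the flows into and out of $(i,a)$ both equal $\mu_{ia}$, and similarly at $j$. The flow is therefore a nonnegative combination of simple directed cycles, each of some length $n\le2M$.

3.3 A cycle contributes $\sum_kf_k\bar f_{k+1}$. Diagonalizing the cyclic shift shows that this is $\sum_k|f_k|^2$ times a convex combination of $n$-th roots of unity. These roots lie in $D_M$, which contains $e^{\mathrm i\theta}$ whenever $\theta=0$ or $\pi/M\le|\theta|\le\pi$. Adding the cycles gives $B_{ij}\in(|x_i|^2+|x_j|^2)D_M$.

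3.4 If $x_i$ or $x_j$ vanishes, so does $B_{ij}$. Otherwise replace them by $sx_i$ and $x_j/s$, with $s>0$ chosen to equalize their norms. This leaves $B_{ij}$ unchanged, so $B_{ij}\in2|x_i||x_j|D_M$.

3.5 Apply step 1, Lemma 2 and Eq. (1.3), and convert norms using $\|x_i\|_1\le|x_i|\le\mu_{\min}^{-1/2}\|x_i\|_1$. ■

For two classes and integer $\kappa$, Theorems 1 and 3 determine the best worst-case error at every step to within a factor of $60$.

The proof also shows what consistency contributes. If the conditionals come from a joint distribution with marginals $\mu_i$, the flow in 3.1 is symmetric. Then $N$ is self-adjoint, and Chebyshev acceleration applies.

## 1.5 Arbitrary Conditionals

Without balance, the flow across an edge need not be a circulation, and there is no evident inner product to use. We will instead represent the vector at each node by a function on the circle.

### 1.5.1 The Envelope of a Polygon

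Fix $c$ with

$$0<c\le\frac{4\pi}{9M+8\pi^2}. \tag{1.6}$$

For a complex vector $z$ with at most $M$ entries, define

$$h(\theta)=\max_a\operatorname{Re}(z_ae^{-\mathrm i\theta}),\qquad H(\theta)=\sup_{s\ge0}e^{-cs}h(\theta+s),\qquad\nu=cH-H'.$$

Here $h$ is the support function of the convex hull of the entries of $z$, and we call $H$ its *envelope*. Both functions are $2\pi$-periodic and Lipschitz, and $H\ge\max(h,0)$. Integrals without limits are over one period. Since $\int H'=\int HH'=0$,

$$\int\nu=c\int H,\qquad\int\nu H=c\int H^2,\qquad-\int\nu H'=\int(H')^2. \tag{1.7}$$

**Lemma 3:**

(a) Almost everywhere $\nu\ge0$. For almost every $\theta$ with $\nu(\theta)>0$, some entry satisfies $z_ae^{-\mathrm i\theta}=H(\theta)+\mathrm iH'(\theta)$.

(b) $\int H^2\ge\frac\pi2\|z\|_\infty^2$.

(c) $\int(H')^2\ge c^2\int H^2$.

**Proof:** We may assume $\|z\|_\infty=1$. Then $0<H\le1$, and $H(\theta_0)=1$ for some $\theta_0$.

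**1.** Part (a) holds.

1.1 **Proof:** The function $e^{-c\theta}H(\theta)=\sup_{u\ge\theta}e^{-cu}h(u)$ is nonincreasing, so $\nu\ge0$. By continuity it is locally constant wherever $H>h$, so $\nu=0$ there.

1.2 Suppose that $H(\theta)=h(\theta)$ and that $H$ is differentiable at $\theta$. Choose $a$ attaining $h(\theta)$. The function $u\mapsto H(u)-\operatorname{Re}(z_ae^{-\mathrm iu})$ is nonnegative and vanishes at $\theta$, so its derivative vanishes there. That is, $H'(\theta)=\operatorname{Im}(z_ae^{-\mathrm i\theta})$.

**2.** $\int H^2\ge\max(\pi/2,\ 9Mc/2)$. In particular, part (b) holds.

2.1 **Proof:** By 1.1, $H(\theta_0-s)\ge e^{-cs}$ for $s\ge0$. Hence

$$\int H^2\ge\frac{1-e^{-4\pi c}}{2c}.$$

Eq. (1.6) implies $4\pi c\le2$, so the right side is at least $\pi(1-e^{-2})>\pi/2$. Using $1-e^{-u}\ge u-u^2/2$, it is also at least $2\pi-4\pi^2c$. By Eq. (1.6), this is at least $9Mc/2$.

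**3.** $\int(3cH-\nu)\nu\le\frac92Mc^3$.

3.1 **Proof:** Put $y=\nu/H$, so that the integrand is $(3c-y)yH^2$. For each nonzero entry $z_a$, define

$$y_a(\theta)=c+\tan(\theta-\arg z_a)$$

on the half circle $S_a$ where $\operatorname{Re}(z_ae^{-\mathrm i\theta})>0$. By (a), for almost every $\theta$ with $y(\theta)\ne0$ there is an $a$ with $\theta\in S_a$ and $y(\theta)=y_a(\theta)$.

3.2 Each $y_a$ has derivative at least one on $S_a$, and $H\le1$. Therefore

$$\int(3c-y)yH^2\le\sum_a\int_{S_a}\big[(3c-y_a)y_a\big]_+\,d\theta\le M\int_0^{3c}(3c-u)u\,du=\tfrac92Mc^3.$$

**4.** Part (c) holds.

4.1 **Proof:** By Eq. (1.7), the integral in step 3 equals $2c^2\int H^2-\int(H')^2$. By steps 2 and 3, it is at most $c^2\int H^2$. ■

### 1.5.2 A General Acceleration Proof

**Theorem 4:** Consider a two-way CHM graph with at most $M$ classes per node, arbitrary conditionals, and $\rho(N)\le\rho=1-1/\kappa$. Put $M'=\lceil9M/8\rceil+10$ and $c=\tan(\pi/(2M'))$. Then every eigenvalue of $N$ lies in $\rho D_{M'}$, and

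$$\|(\lambda I-N)^{-1}\|\le\frac2{\operatorname{Re}\lambda+c|\operatorname{Im}\lambda|-\rho} \tag{1.8}$$

whenever the denominator is positive. Moreover, for every $t\ge0$ some Krylov iterate satisfies

$$\|x^{(t)}-x^*\|\le24\,\kappa\exp\!\big(-t/(16\kappa^{M'/(M'+1)})\big).$$

**Proof:**

**1.** The constant $c$ satisfies Eq. (1.6).

1.1 **Proof:** We have $M'\ge13$, and $\cot u\ge1/u-u/2$ for $0<u\le1$. Hence

$$\frac1c\ge\frac{2M'}\pi-\frac\pi{4M'}\ge\frac{9M}{4\pi}+\frac{20}\pi-\frac\pi{52}>\frac{9M}{4\pi}+2\pi.$$

**2.** Eq. (1.8) holds.

2.1 **Proof:** Since $N$ is real, we may assume $\operatorname{Im}\lambda\ge0$. Under the bilinear pairing $\sum_id_if_i^\top x_i/\sum_id_i$, the dual norm and the transpose of $N$ are

$$\|f\|_*^2=\frac{\sum_id_i\|f_i\|_\infty^2}{\sum_id_i},\qquad(N^\dagger f)_i=\frac1{d_i}\sum_{j\sim i}P_{ji}^\top f_j.$$

Take any complex $f\ne0$, and let $g=\lambda f-N^\dagger f$. Let $H_i$ be the envelope of $f_i$, and let $\nu_i=cH_i-H_i'$.

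2.2 Each entry of $P_{ji}^\top f_j$ is a convex combination of entries of $f_j$. After multiplication by $e^{-\mathrm i\theta}$, its real part is therefore at most $H_j(\theta)$. Apply this to the entry of $\lambda f_i=(N^\dagger f)_i+g_i$ selected by Lemma 3(a). For almost every $\theta$ with $\nu_i(\theta)>0$, we obtain

$$(\operatorname{Re}\lambda)H_i-(\operatorname{Im}\lambda)H_i'\le\frac1{d_i}\sum_{j\sim i}H_j+\|g_i\|_\infty. \tag{1.9}$$

2.3 Multiply Eq. (1.9) by $d_i\nu_i\ge0$, integrate, and sum over $i$. Write $S=\sum_id_i\int H_i^2$. By Eq. (1.7) and Lemma 3(c), the left side becomes at least

$$c\,(\operatorname{Re}\lambda+c\operatorname{Im}\lambda)\,S.$$

2.4 On the right side, the derivative terms from the two arcs of an edge cancel, because $\int(H_i'H_j+H_j'H_i)=0$. Applying Eq. (1.2) at each $\theta$ gives

$$\sum_i\sum_{j\sim i}\int\nu_iH_j=c\sum_i\sum_{j\sim i}\int H_iH_j\le c\rho S.$$

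By Eq. (1.7) and the Cauchy–Schwarz inequality, the remaining term is

$$c\sum_id_i\|g_i\|_\infty\int H_i\le c\Big(2\pi S\sum_id_i\|g_i\|_\infty^2\Big)^{1/2}.$$

2.5 Lemma 3(b) gives $S\ge\frac\pi2\sum_id_i\|f_i\|_\infty^2$. Combining this with 2.3 and 2.4 yields

$$(\operatorname{Re}\lambda+c\operatorname{Im}\lambda-\rho)\,\|f\|_*\le2\|g\|_*.$$

So $\lambda I-N^\dagger$ is invertible with the required bound, and Eq. (1.8) follows by duality.

**3.** Every eigenvalue of $N$ lies in $\rho D_{M'}$.

3.1 **Proof:** Combine step 2 with $\rho(N)\le\rho$.

**4.** The error bound holds.

4.1 **Proof:** Put $\rho_1=1-1/(2\kappa)$. The boundary of $\rho_1D_{M'}$ encloses the spectrum and has length at most $2\pi$. On its circular part, the resolvent has norm at most $2\kappa$, since $\|N\|\le\rho$. On its straight parts, Eq. (1.8) gives the bound $4\kappa$.

4.2 Apply Lemma 2 with $M'$ and $2\kappa$, to obtain a polynomial $p$ that damps $\rho_1D_{M'}$. Cauchy's integral formula gives

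$$\|p(N)\|\le4\kappa\cdot3\exp\!\big(-t/(16\kappa^{M'/(M'+1)})\big).$$

Eq. (1.3) completes the proof. ■

The argument has some further consequences.

1. No positivity is required of the conditionals, and they may be rectangular. The number of nodes does not enter any bound.

2. Step 2 uses only the symmetry of the edge weights and Eq. (1.2). It therefore applies to any finite Markov chain on pairs $(i,a)$ with transition probabilities $W(i,j)K_{ij}(a,a')$, where $W$ is irreducible and reversible, each $K_{ij}$ is row stochastic, and $a$ takes at most $M$ values. Take $d$ to be the stationary distribution of $W$, use the symmetric weights $d_iW(i,j)$, and set $\rho=1$. Every eigenvalue of such a chain lies in $D_{M'}$.

3. In that statement $M'$ cannot be replaced by any number smaller than $M$, since the chain $2N$ of Section 1.3.1 has the eigenvalue $e^{\mathrm i\pi/M}$.

## 1.6 Conclusions

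Inconsistent conditionals do not affect the existence or uniqueness of the CHM solution, but they limit how far the Jacobi iteration can be accelerated. On two-way graphs, the optimal exponent of $\kappa$ for Krylov methods is $2/3$ for two classes and $M/(M+1)$ for balanced conditionals. For arbitrary conditionals, the amount by which the exponent falls below one lies between $1/(\lceil9M/8\rceil+11)$ and $1/(M+1)$. We have not closed this gap for $M\ge3$.

The lower bound concerns Krylov iterates from the uniform start, together with the red–black sweeps described above. It does not cover general preconditioners, methods that also multiply by the transpose of $N$, or direct solvers. The degrees of the hard graphs grow polynomially with the parameters, and the optimal exponent for graphs of bounded degree remains open.

## References

M. Akian, S. Gaubert, Z. Qu, and O. Saadi. Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. arXiv:2009.10427, 2020.

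B. Beckermann. Image numérique, GMRES et polynômes de Faber. *C. R. Acad. Sci. Paris, Ser. I*, 340:855–860, 2005.

B. Beckermann and M. Crouzeix. Faber polynomials of matrices for non-convex sets. arXiv:1310.1356, 2013.

C.J.C. Burges and J.C. Platt. Semi-supervised learning with conditional harmonic mixing. In O. Chapelle, B. Schölkopf, and A. Zien, editors, *Semi-Supervised Learning*. MIT Press, 2006.

N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.*, 10:167–184, 1946.

T.A. Driscoll, K.-C. Toh, and L.N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 40:547–578, 1998.

T.A. Driscoll and L.N. Trefethen. *Schwarz–Christoffel Mapping*. Cambridge University Press, 2002.

M. Eiermann, W. Niethammer, and R.S. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numerische Mathematik*, 47:505–533, 1985.

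G.H. Golub and R.S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, 3:147–168, 1961.

V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. arXiv:1905.09963, 2019.

R.B. Kellogg and A.B. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. *Linear Algebra and its Applications*, 20:179–187, 1978.

A. Kolchinsky, N. Ohga, and S. Ito. Cycle affinity and winding localize eigenvalues of Markov generators. arXiv:2605.15884, 2026.

T. Kövari and Ch. Pommerenke. On Faber polynomials and Faber expansions. *Mathematische Zeitschrift*, 99:193–206, 1967.

L. Lamport. How to write a proof. *American Mathematical Monthly*, 102(7):600–608, 1995.

P. Mathieu. Carne–Varopoulos bounds for centered random walks. *Annals of Probability*, 34:987–1011, 2006.

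F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *Journal of the London Mathematical Society*, 7:10–13, 1932.

X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.
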